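# A Sharp Limit on Reweighting in Mark-Specific Proportional Hazards Models for Recurrent Events: Variance Versus Score Bias Under Stationary Refill Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Mark-specific proportional hazards models relate patient characteristics to the hazard of a prescription refill at a given dosage. Yang, Zeng, Bicket and Li (2025) fit such a model by giving each of a patient's $M$ observed refills the weight $1/M$. We ask what this weighting, or any other, can achieve when gap times and dosages form a stationary sequence that need not be exchangeable. We assume bounded, conditionally independent follow-up and standard regularity conditions. The weights $1/M$ can then be inconsistent: with no covariate effect, the limiting hazard ratio at dosage $v$ can be arbitrarily close to $-\log v$. We next consider all weights that depend on the episode number and on $M$ and sum to one, with risk sets formed from first gaps. Let $A$ be the largest variance inflation relative to $1/M$ over regular frailty models. Let $B$ be the largest integrated squared standardized score bias over stationary models. We prove that $B\ge(\sqrt A-\sqrt{A-1})^2$ and that Cesàro weights attain equality for every $A\ge1$. The weights $1/M$ have $(A,B)=(1,1)$, and linearly decreasing weights have $(A,B)=(4/3,1/3)$.

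## 1 Introduction

Opioid refills after surgery often come in courses. The dosage is tapered from one refill to the next, and a long pause follows the last small prescription. Successive gap times and dosages are then dependent in a way that involves their order. A patient-level frailty cannot describe this, because it makes every ordering of a patient's refills equally likely.

The standard marginal analysis of gap times relies on that symmetry. Wang and Chang (1999) discard the final censored gap of each patient with $M\ge1$ events and weight the complete gaps by $1/M$. The underlying unbiasedness property also appears in fixed-cost sampling (Pathak, 1976). Huang and Chen (2003), Luo and Huang (2011) and Darlington and Dixon (2013) developed this approach for regression. Sun, Gilbert and McKeague (2009) introduced the mark-specific proportional hazards model for a single event. Yang et al. (2025) combined the two approaches in a dual weighted estimator. They assume that the gap–mark pairs are identically distributed given covariates and a latent variable. Their proof needs this to remain true given the observed count, as it does in a frailty model. They name two open directions: marks that influence later gaps, and other choices of weights.

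Existing work does not say how far reweighting can protect against such dependence. Lin, Sun and Ying (1999) and Schaubel and Cai (2004) allow arbitrary dependence, but they study joint or conditional laws of specified episodes. Gray and Li (2002) optimize weights for marginal Cox models of clustered data, with variance as the criterion. Using only first gaps is always valid, but its variance can exceed that of the pooled analysis by an unbounded factor.

This paper shows that the two open directions are linked by an exact trade-off. Suppose a weighting costs at most a factor $A$ in variance under frailty models. Then its worst-case squared standardized score bias under stationarity is at least $(\sqrt A-\sqrt{A-1})^2$. With first-gap risk sets, an explicit family of weights attains this bound. The main step identifies the worst stationary dependence for these weights: it consists of isolated courses of refills. To our knowledge, neither the worst case nor the trade-off was known, with or without marks.

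Several ingredients are classical. Balancing variance against standardized sensitivity follows Hampel et al. (1986). The comparison argument was suggested by the fact that first-come, first-served queues minimize the dispersion of waiting times (Kingman, 1962; Vasicek, 1977). The optimal weights are those of Cesàro summation. In reverse order they are the polynomial-decay averages that Shamir and Zhang (2013) use in optimization.

Section 2 gives the model, the estimators and the results. Section 3 evaluates the bounds numerically, and Section 4 discusses their scope. All proofs are in the Supplementary Materials.

## 2 Methodology

### 2.1 Mark-specific Proportional Hazards Models for Dependent Recurrences

There are $n$ independent, identically distributed patients. A patient has covariates $Z$, follow-up time $C$, and pairs $\xi_j=(T_j,V_j)\in(0,\infty)\times[0,1]$ of gap times and marks. We observe $Z$, $C$ and $\xi_1,\dots,\xi_M$, where
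$$M=\max\{m\ge0:T_1+\dots+T_m\le C\}.$$
Write $\delta=I(M\ge1)$, $p=\Pr(\delta=1)$ and $\pi_m=\Pr(M=m\mid\delta=1)$. We call $\pi$ the *count distribution*. Given $Z$, every pair $\xi_j$ has the mark-specific hazard
$$\lambda(t,v\mid Z)=\lambda_0(t,v)\exp\{\beta(v)^{\mathrm T}Z\}.\tag{1}$$

We compare two assumptions on dependence. The first implies the second.

- **(E) Frailty.** The pairs are i.i.d. given $Z$ and a latent variable $\gamma$. On the observable range, their conditional density $f(t,v\mid Z,\gamma)$ is bounded by a constant and continuous in $v$.
- **(S) Stationarity.** The sequence $(\xi_j)$ is stationary given $Z$.

Assumption (S) lets a dosage influence later gaps and dosages, while $\beta(v)$ keeps the same meaning at every episode.

### 2.2 Dual Weighted Estimation with Episode-specific Weights

An *array* is a family of real numbers $w=(w_{q,m})_{1\le q\le m}$ with $\sum_qw_{q,m}=1$ for every $m$. The $q$th of $m$ observed refills receives weight $w_{q,m}$. Let $Y(t)=I(T_1\wedge C\ge t)$ and $K_h(x)=K(x/h)/h$. The estimator $\hat\beta_w(v)$ is a root in $\theta$ of
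$$U_w(v,\theta)=\sum_{i=1}^n\sum_{q=1}^{M_i}w_{q,M_i}K_h(V_{iq}-v)\{Z_i-\bar Z(T_{iq},\theta)\},\qquad \bar Z(t,\theta)=\frac{\sum_iY_i(t)Z_ie^{\theta^{\mathrm T}Z_i}}{\sum_iY_i(t)e^{\theta^{\mathrm T}Z_i}}.\tag{2}$$

Putting all weight on $q=1$ gives the estimator of Sun et al. (2009) applied to first gaps. Yang et al. (2025) use the *inverse-count weights* $w_{q,m}=1/m$. They also replace $Y(t)$ by $M^{-1}\sum_{q\le M}I(T_q\ge t)$ when $M\ge1$. We keep first-gap risk sets because they remain valid under (S) and, by Proposition 1, cost nothing asymptotically under (E).

Let $H_m=\sum_{k\le m}1/k$. The variance of an array is governed by
$$\rho_m=\sum_{q=1}^mw_{q,m}^2,\qquad A(w)=\sup_m\,m\rho_m\ \ge1.$$
Its bias is governed by
$$a_{q,m}=w_{q,m}+a_{q-1,m-1},\qquad D_m=\sum_{q=1}^m(a_{q,m}-1)^2,\tag{3}$$
where $a_{0,m}=0$ and $D_0=0$. Note that $\sum_qa_{q,m}=m$.

To interpret (3), consider a course of $m$ short gaps followed by a gap longer than the follow-up. Under stationarity, follow-up is equally likely to begin at each of the $m$ short gaps. The $q$th of them collects total weight $a_{q,m}$ over these starting points. An undistorted analysis would give it total weight one.

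### 2.3 Asymptotic Results and Lower Bounds

**Regularity Conditions**

Let $\bar z(t,\theta)=E\{Y(t)Ze^{\theta^{\mathrm T}Z}\}/E\{Y(t)e^{\theta^{\mathrm T}Z}\}$ and
$$\Sigma(v)=\int_0^\tau E\big[\{Z-\bar z(t,\beta(v))\}^{\otimes2}\,Y(t)\lambda(t,v\mid Z)\big]dt.$$

- **(C1)** $Z$ is bounded, $C\le\tau<\infty$, and $EY(\tau)>0$. Given $Z$, the time $C$ is independent of the sequence of pairs, jointly with $\gamma$ under (E).
- **(C2)** $\beta$ is twice continuously differentiable on $[0,1]$. The function $\lambda_0$ and its first two $v$-derivatives are continuous on $[0,\tau]\times[0,1]$.
- **(C3)** $\Sigma(v)$ is positive definite for every $v\in[0,1]$.
- **(C4)** $K$ is a continuous symmetric density supported on $[-1,1]$, $nh\to\infty$, and $nh^5\to0$.

A *model* is a law satisfying (1) and (C1)–(C3). A *two-group model* also has $Z\sim\mathrm{Bernoulli}(1/2)$ and $C=\tau$. Condition (C4) is assumed in all limit statements.

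**Proposition 1 (Variance Under a Frailty Model):** *Assume (E) and $A(w)<\infty$, and fix $v\in(0,1)$. There are roots of (2) with $\sqrt{nh}\{\hat\beta_w(v)-\beta(v)\}\to_dN(0,\Gamma_w(v))$, where*
$$\Gamma_w(v)=\Big(\int K^2\Big)\,\Sigma(v)^{-1}\Big\{\sum_{m\ge1}\rho_m\Sigma_m(v)\Big\}\Sigma(v)^{-1}.$$
*The matrices $\Sigma_m(v)\succeq0$ do not depend on $w$, and they sum to $\Sigma(v)$. The inverse-count weights give the same limiting variance $\Gamma_0(v)$ with either choice of risk sets. Moreover, $A(w)$ is the smallest constant $A$ such that $\Gamma_w(v)\preceq A\,\Gamma_0(v)$ in every model satisfying (E).*

We now define the bias. For bounded measurable $\ell$, put
$$\varphi_\ell(t,v,z)=\ell(v)^{\mathrm T}\{z-\bar z(t,\beta(v))\}.$$
When $E\sum_{q\le M}|w_{q,M}|<\infty$, the *score bias* $b_w$ is the function determined by
$$\int_0^1\ell(v)^{\mathrm T}b_w(v)\,dv=E\sum_{q\le M}w_{q,M}\,\varphi_\ell(\xi_q,Z)\quad\text{for all such }\ell.\tag{4}$$
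If $A(w)<\infty$, then $n^{-1}U_w(v,\beta(v))\to_pb_w(v)$ for almost every $v$. Under (E), $b_w=0$. Both facts are shown in Section S.1.

Suppose a fraction $\varepsilon$ of patients follows a model $P$, and the rest have i.i.d. pairs given $Z$, with the same law of $(Z,C,\xi_1)$. The root of the limiting score then moves by $\varepsilon\Sigma(v)^{-1}b_w(v)$, to first order in $\varepsilon$. We measure this displacement in the information metric, per patient with a refill:
$$\Delta_w(P)=\frac1p\int_0^1b_w(v)^{\mathrm T}\Sigma(v)^{-1}b_w(v)\,dv,\qquad B(w)=\sup\{\Delta_w(P):P\text{ is a model satisfying (S)}\}.$$

The first theorem shows that consistency does not extend from (E) to (S).

**Theorem 1 (Inconsistency Under Tapering):** *For every $J\ge2$ there is a two-group model satisfying (S), with $\beta\equiv0$ and $M\le J$, in which every array with positive entries has*
$$\exp\{\hat\beta_w(v)\}\to_pa_{q,J}\qquad\text{for }1-\frac qJ<v<1-\frac{q-1}J,\quad q=1,\dots,J.$$
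*The same holds for the estimator of Yang et al. (2025), with $a_{q,J}=H_J-H_{J-q}$.*

For $J=2$, their estimated hazard ratio tends to $3/2$ at low dosages and $1/2$ at high dosages, although the true ratio is one. For general $J$ the limits are the exponential scores of Savage (1956). They tend to $-\log v$ as $J\to\infty$.

**Theorem 2 (The Worst Stationary Dependence):**

*(a) Suppose that $w$ is nonnegative, that $a_{q,m}\le a_{q,m-1}$ whenever $1\le q<m$, and that $D_m-D_{m-1}$ is bounded above. Then every model $P$ satisfying (S) has*
$$\Delta_w(P)\le\sum_{m\ge1}\pi_m(D_m-D_{m-1}).$$

*(b) Let $\pi$ be a nonincreasing distribution on $\{1,2,\dots\}$ with finite mean, and let $w$ be any array with $\sum_m\pi_m\rho_m<\infty$. Over two-group models satisfying (S) with count distribution $\pi$,*
$$\sup_P\Delta_w(P)\ge\sum_{m\ge1}(\pi_m-\pi_{m+1})D_m.$$

When both parts apply, $D_m=O(m)$ and summation by parts shows that the two bounds are equal. They then give the exact worst case in terms of the observable count distribution.

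**Corollary 1 (Inverse-count Weights):** *For $w_{q,m}=1/m$, every model satisfying (S) has*
$$\Delta_w(P)\le1-E(1/M\mid\delta=1),$$
*and this is sharp for every nonincreasing count distribution with finite mean. Also, for every measurable set $F$ of pairs,*
$$\Big|E\Big\{\frac1M\sum_{q\le M}I(\xi_q\in F)\,\Big|\,\delta=1\Big\}-\Pr(\xi_1\in F\mid\delta=1)\Big|\le\frac1e,$$
*and the constant $1/e$ cannot be lowered.*

The second bound has the form familiar from the Hardy–Littlewood and ergodic maximal inequalities. The first has a simple reading when $\Sigma_m=\pi_m\Sigma$: the bound on the squared bias equals the fraction of variance that pooling saves over the first-gap analysis.

For the main result, let $B_*(A)=(\sqrt A-\sqrt{A-1})^2$. For $\alpha\ge0$, define the *Cesàro weights*
$$w^{(\alpha)}_{q,m}=\frac{\alpha+1}{m}\prod_{k=m-q+1}^{m}\frac{k}{k+\alpha}.\tag{5}$$

**Theorem 3 (Exact Trade-off):**

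*(a) Let $A(w)\le A<\infty$. For every $J$, over two-group models satisfying (S) with $M\le J$,*
$$\sup_P\Delta_w(P)\ge B_*(A)-AH_J/J.$$
*In particular,*
$$B(w)\ge\Big(\sqrt{A(w)}-\sqrt{A(w)-1}\Big)^2.$$
*The first inequality remains true if the weights in (4) are arbitrary measurable functions $w_1,\dots,w_M$ of the patient's observed data, subject to $\sum_qw_q=1$ and $M\sum_qw_q^2\le A$.*

*(b) The Cesàro weights form an array with*
$$A(w^{(\alpha)})=\frac{(\alpha+1)^2}{2\alpha+1},\qquad B(w^{(\alpha)})=\frac1{2\alpha+1}.$$
*Hence $\min\{B(w):A(w)\le A\}=B_*(A)$ for every finite $A\ge1$.*

The lower bound also shows up in the limiting hazard ratios themselves. In the model of Theorem 1, their integrated squared error is $D_J/J$, and the proof of Theorem 3 gives $D_J/J\ge B_*(A)-AH_J/J$.

Finally, stationarity cannot be weakened to a common marginal law.

**Proposition 2 (Identical Distribution Is Not Enough):** *If $A(w)<\infty$, then $\Delta_w$ is unbounded over two-group models with $\beta\equiv0$ in which the pairs are only required to be identically distributed given $Z$.*

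### 2.4 Model Implementation

The weights (5) are positive, so (2) is the gradient of a concave function and can be solved as usual. The case $\alpha=0$ is inverse-count weighting, and $\alpha\to\infty$ gives the first-gap analysis. To guarantee $B(w)\le B_0$ for a chosen $B_0\in(0,1]$, take $\alpha=(1/B_0-1)/2$. The variance under (E) then grows by at most the factor $(1+B_0)^2/(4B_0)$, and no array with the same guarantee has a smaller worst-case factor. A convenient choice is $\alpha=1$:
$$w^{(1)}_{q,m}=\frac{2(m+1-q)}{m(m+1)}.$$

## 3 Numerical Illustration

Table 1 lists points on the optimal curve. The curve is vertical at $A=1$, so a small loss of efficiency buys a large reduction in bias.

**Table 1.** Worst-case variance inflation and squared score bias of Cesàro weights.

| $\alpha$ | 0 | 1/2 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| $A$ | 1 | 9/8 | 4/3 | 9/5 | 25/9 |
| $B$ | 1 | 1/2 | 1/3 | 1/5 | 1/9 |

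Yang et al. (2025) report a median of two refills. As an illustration with that median, take $\pi_m=0.3\times0.7^{m-1}$. Compute variances as if $\Sigma_m=\pi_m\Sigma$, so that they are proportional to $\bar\rho=\sum_m\pi_m\rho_m$. The inverse-count weights have $\bar\rho=\bar\rho_0\approx0.516$. The linear weights have
$$\rho_m=\frac23\Big(\frac1m+\frac1{m+1}\Big),\qquad D_m-D_{m-1}=\frac13\Big\{1-\frac2{m(m+1)}\Big\}.$$
Proposition 1 and Theorem 2 give the first two rows of Table 2. The first-gap analysis has $\bar\rho=1$ and no bias.

**Table 2.** Calculated values for the geometric count distribution.

| Weights | Relative variance | Worst-case $\Delta_w$ |
|---|---|---|
| Inverse-count | 1 | 0.484 |
| Linear | 1.065 | 0.195 |
| First gap only | 1.938 | 0 |

The linear weights remove about 60% of the worst-case squared bias for 6.5% more variance. Little more is possible at that cost. By Theorem 2(b), any array with finite $\bar\rho$ has worst case at least $0.3y$, where $y=\sum_m\pi_mD_m$. Minkowski's inequality applied to (S.9) below gives
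$$\sqrt{0.7y+1-\bar\rho_0}\le\sqrt y+\sqrt{\bar\rho-\bar\rho_0}.$$
If $\bar\rho$ is no larger than for the linear weights, this forces $0.3y\ge0.17$.

## 4 Discussion

Inverse-count weighting sits at one end of an exact trade-off. Among arrays it has the smallest variance under a frailty model, but it can report a dosage-dependent effect that comes only from tapering. No array with a bounded variance cost removes this risk. Cesàro weights reduce it as far as possible under the criterion $B$.

The results have three limits. First, the lower bound concerns weighted estimating equations. It does not cover, for example, a procedure that tests for serial dependence across the whole sample and then switches to first gaps. Second, the upper bounds on $\Delta_w$ use first-gap risk sets and control the score bias, which determines the bias of the estimator only to first order. Third, Cesàro weights are optimal when the worst case ranges over all count distributions. For one fixed count distribution we have the bounds of Theorem 2, but have not identified the optimal array.

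Theorem 1 does not show that any finding of Yang et al. (2025) is an artifact. It suggests refitting such analyses for several values of $\alpha$, since under (E) all of these fits estimate the same curve.

## Supplementary Materials: Proofs

### S.1 Preliminaries and Proof of Proposition 1

Given $Z$, the pair $\xi_1$ has sub-density $E\{Y(t)\mid Z\}\lambda(t,v\mid Z)$ on $\{\delta=1\}$. Therefore
$$E\{\delta\varphi_\ell(\xi_1,Z)\}=0,\qquad E\{\delta\varphi_\ell(\xi_1,Z)^2\}=\int_0^1\ell^{\mathrm T}\Sigma\ell\,dv.\tag{S.1}$$
The Cauchy–Schwarz inequality, with truncations of $\ell=\Sigma^{-1}b_w$ for the reverse direction, gives
$$\Delta_w(P)=\sup_\ell\frac{\big[E\{\sum_{q\le M}w_{q,M}\varphi_\ell(\xi_q,Z)\mid\delta=1\}\big]^2}{E\{\varphi_\ell(\xi_1,Z)^2\mid\delta=1\}}.\tag{S.2}$$

Averages of i.i.d. uniformly bounded monotone processes converge uniformly at rate $n^{-1/2}$ (van der Vaart and Wellner, 1996, Section 2.11). So for fixed $\theta$, (C1) gives
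$$\sup_{t\le\tau}\|\bar Z(t,\theta)-\bar z(t,\theta)\|=O_p(n^{-1/2}),\tag{S.3}$$
and the same holds for the $\theta$-derivatives. We also use $\sum_q|w_{q,m}|\le\sqrt{A(w)}$.

**The limiting score.** The function $b_w$ exists because each $V_q$ has a density. Let $A(w)<\infty$. Let $v$ be a Lebesgue point of $b_w$ and of the density of the finite measure $E\sum_{q\le M}|w_{q,M}|I(V_q\in\cdot)$. In $n^{-1}U_w(v,\beta(v))$, replace $\bar Z(T_{iq},\beta(v))$ by $\bar z(T_{iq},\beta(V_{iq}))$. By (S.3) and (C2), the error is $O_p(n^{-1/2}+h)$. The resulting average has mean $\int K_h(u-v)b_w(u)\,du\to b_w(v)$ and variance $O(1/(nh))$. Hence $n^{-1}U_w(v,\beta(v))\to_pb_w(v)$.

**Asymptotic normality.** Assume (E). The event $\{M=m\}$ is invariant under permutations of $\xi_1,\dots,\xi_m$, so these pairs are exchangeable on it. For bounded $\phi$, it follows that
$$E\sum_{q\le M}w_{q,M}\phi(\xi_q,Z)=E\{\delta\phi(\xi_1,Z)\},\qquad E\sum_{q\le M}w_{q,M}^2\phi(\xi_q,Z)=E\{\delta\rho_M\phi(\xi_1,Z)\}.\tag{S.4}$$
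With (S.1), this gives $b_w=0$.

By (S.3), replacing $\bar Z$ by $\bar z$ changes $\sqrt{h/n}\,U_w(v,\beta(v))$ by $O_p(\sqrt h)$. A patient's contribution to the score is then
$$\zeta=\sum_{q\le M}w_{q,M}K_h(V_q-v)\{Z-\bar z(T_q,\beta(v))\}.$$
By (S.4), $E\zeta=\int K_h(u-v)r(u)\,du$, where
$$r(u)=\int_0^\tau E\big[\{Z-\bar z(t,\beta(v))\}Y(t)\lambda(t,u\mid Z)\big]dt.$$
The function $r$ is twice continuously differentiable and $r(v)=0$. Thus $E\zeta=O(h^2)$ and $\sqrt{nh}\,E\zeta\to0$.

By exchangeability, the terms of $hE\zeta^{\otimes2}$ that involve two different episodes are bounded by a constant times
$$hA(w)E\{K_h(V_1-v)K_h(V_2-v);\,T_1\le\tau,\,T_2\le\tau\}.$$
This is $O(h)$ because the conditional densities are bounded. By (S.4) and dominated convergence, the remaining terms tend to $(\int K^2)\sum_m\rho_m\Sigma_m(v)$, where
$$\Sigma_m(v)=\int_0^\tau E\big[\{Z-\bar z(t,\beta(v))\}^{\otimes2}f(t,v\mid Z,\gamma)\Pr(M=m\mid T_1=t,Z,\gamma)\big]dt.$$
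The last probabilities sum over $m\ge1$ to $\Pr(C\ge t\mid Z)$, so $\sum_m\Sigma_m(v)=\Sigma(v)$. Since $\sqrt{h/n}\,\|\zeta\|$ is bounded by a constant times $(nh)^{-1/2}$, the Lindeberg central limit theorem applies.

The same calculation gives $-n^{-1}\partial_\theta U_w(v,\beta(v))\to_p\Sigma(v)$. Because $Z$ is bounded, $n^{-1}\partial_\theta U_w$ is Lipschitz in $\theta$ with an $O_p(1)$ constant. Hence, with probability tending to one, the map $\theta\mapsto\theta+\Sigma(v)^{-1}n^{-1}U_w(v,\theta)$ is a contraction of the ball of radius $(nh)^{-1/4}$ about $\beta(v)$ into itself. Its fixed point is a root of (2), and a Taylor expansion gives the stated limit.

The risk sets of Yang et al. (2025) are bounded monotone processes. By (S.4), they have the same conditional mean given $Z$ as $Y(t)$. They therefore satisfy (S.3), and the argument is unchanged.

**The constant $A(w)$.** Since $\rho_m\le A(w)/m$, we have $\Gamma_w\preceq A(w)\Gamma_0$. Conversely, fix $m$. Take a two-group model with i.i.d. pairs independent of $Z$ and with uniform marks independent of the gaps. With probability $1-\eta$, a gap has a smooth density supported in $(\tau/(m+1),\tau/m)$. Otherwise it exceeds $\tau$. Then $\Sigma_m\ge(1-\eta)^{m-1}\Sigma$, so $\Gamma_w/\Gamma_0\to m\rho_m$ as $\eta\to0$. ∎

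### S.2 Course Models and Proof of Theorem 1

Let $\pi$ be nonincreasing with finite mean, and put $u_m=\pi_m-\pi_{m+1}$. Then $\sum u_m=\pi_1$, $\sum mu_m=1$ and $\sum m^2u_m<\infty$.

Consider a Markov chain with states $(q,m)$, $1\le q\le m$, and a resting state $*$. Its transitions are:

- from $*$ to $(1,m)$ with probability $u_m/\pi_1$;
- from $(q,m)$ to $(q+1,m)$ when $q<m$;
- from $(m,m)$ to $*$.

The stationary law gives mass $pu_m$ to each $(q,m)$ and mass $p\pi_1$ to $*$, where $p=1/(1+\pi_1)$. Run the stationary chain independently of $Z\sim\mathrm{Bernoulli}(1/2)$, and let $C=\tau$.

Fix a smooth density $g$ with compact support in $(0,\tau)$. Given the chain, the gaps are independent. A gap in state $(q,m)$ has density $g_m(t)=mg(mt)$, and a gap in state $*$ is $\tau$ plus a standard exponential variable. Marks are drawn independently of each other and of the gaps, given the chain and $Z$, from laws that depend on the current state and $Z$. Any such *course model* satisfies (S).

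If the first state is $(s,m)$, then $M=m-s+1$. If it is $*$, then $M=0$. So $\Pr(M=k\mid\delta=1)=\sum_{m\ge k}u_m=\pi_k$.

Let $d_{q,m}$ be numbers, finitely many of them nonzero, and let $d(j)$ be the value at the state of the $j$th gap. Summing over the starting position $s$ and using $a_{q,m}=\sum_{s\le q}w_{q-s+1,m-s+1}$ gives
$$E\Big\{\sum_{j\le M}w_{j,M}d(j)\,\Big|\,\delta=1\Big\}=\sum_mu_m\sum_qa_{q,m}d_{q,m},\qquad E\{d(1)^2\mid\delta=1\}=\sum_mu_m\sum_qd_{q,m}^2.\tag{S.5}$$

**Proof of Theorem 1.** Take $\pi$ uniform on $\{1,\dots,J\}$, so that $u_J=1/J$ and every course has length $J$. When $Z=1$, let the mark in state $(q,J)$ be uniform on $(1-q/J,\,1-(q-1)/J)$. Let all other marks be uniform on $[0,1]$. In both groups, $V_j$ is then uniform and independent of $T_j$, and the gap law is the same. Thus (1) and (C1)–(C3) hold with $\beta\equiv0$.

The gap sequence is independent of $Z$. So with either choice of risk sets, $\bar Z(t,\theta)\to_pe^\theta/(1+e^\theta)$ uniformly in $t\le\tau$. For $v$ in the $q$th interval, (S.5) shows that the weighted density of observed marks is $pa_{q,J}$ when $Z=1$. It is $p$ when $Z=0$. Hence
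$$n^{-1}U_w(v,\theta)\to_p\frac p2\,\frac{a_{q,J}-e^\theta}{1+e^\theta}.$$
The score is nonincreasing in $\theta$, and its limit changes sign strictly at $\log a_{q,J}$. Its root therefore converges to that value. ∎

### S.3 Proof of Theorem 2(a)

The key step is a deterministic inequality.

**Lemma 1:** *Let $m_1,\dots,m_N$ be nonnegative integers with $m_{i+1}\ge m_i-1$ and $m_i\le N-i+1$. Put*
$$W_j=\sum_{i:\ i\le j<i+m_i}w_{j-i+1,m_i}.$$
*Let $\psi\ge0$ be convex. Then*
$$\sum_{j:\,m_j\ge1}\psi(W_j)\le\sum_{i:\,m_i\ge1}c_{m_i}\tag{S.6}$$
*in each of the following cases.*

*(i) The array $w$ is nonnegative with $a_{q,m}\le a_{q,m-1}$ for $q<m$, and $c_m=\sum_{q=1}^m\psi(a_{q,m})-\sum_{q=1}^{m-1}\psi(a_{q,m-1})$.*

*(ii) The array is $w_{q,m}=1/m$, and $c_m=E\psi(X)$, where $X$ is standard exponential and $\psi$ has at most polynomial growth.*

**Proof.** Pass the indices through a first-come, first-served queue. Before step $i$, indices join the back one at a time until the queue is $i,\dots,i+m_i-1$. This is possible because $m_i\ge m_{i-1}-1$. At step $i$, if $m_i\ge1$, the index in position $q$ receives weight $w_{q,m_i}$, and then index $i$ leaves. If $m_i=0$, the queue is empty and index $i$ never joins. Each index $j$ with $m_j\ge1$ leaves with total weight $W_j$.

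The queue starts and ends empty, and its length changes by one at a time. So the number of arrivals that raise its length to $m$ equals the number of steps with $m_i=m$. It therefore suffices to find a potential $\Phi$ with these properties:

- it starts at zero and ends at the left side of (S.6);
- it does not increase at a step;
- it increases by at most $c_m$ at an arrival that raises the length to $m$.

*Case (i).* When the queue has length $m$, let $y_q\ge0$ be the weight received so far by the index in position $q$. Put
$$\Phi=\sum_{j\text{ has left}}\psi(W_j)+\sum_{q=1}^m\psi(y_q+a_{q,m}).$$
By (3), a step leaves $\Phi$ unchanged. An arrival that raises the length to $m$ changes it by
$$\psi(a_{m,m})+\sum_{q<m}\{\psi(y_q+a_{q,m})-\psi(y_q+a_{q,m-1})\}.$$
For $a\le a'$, convexity makes $y\mapsto\psi(y+a)-\psi(y+a')$ nonincreasing. The change is thus at most its value when all $y_q=0$, which is $c_m$.

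*Case (ii).* Let $X_{q:m}$ be the $q$th smallest of the first $m$ terms of an i.i.d. standard exponential sequence, with $X_{0:m}=0$. In $\Phi$, replace $\psi(y_q+a_{q,m})$ by $E\psi(y_q+X_{q:m})$. By lack of memory, $X_{q:m}$ has the law of $X_{q-1:m-1}$ plus an independent exponential variable of mean $1/m$. Jensen's inequality then shows that a step does not increase $\Phi$. Since $X_{q:m}\le X_{q:m-1}$ for $q<m$, the argument of case (i) bounds the increase at an arrival by
$$E\sum_{q=1}^m\psi(X_{q:m})-E\sum_{q=1}^{m-1}\psi(X_{q:m-1})=E\psi(X).\qquad∎$$

We now transfer the lemma to a model satisfying (S). Given $(Z,C)$, the sequence $(\xi_j)$ is stationary, so it extends to all $j\in\mathbb Z$. The gaps are positive, so by the ergodic theorem their sums diverge in both directions. Let
$$M^{(i)}=\max\{m\ge0:T_i+\dots+T_{i+m-1}\le C\}.$$
Then $M^{(1)}=M$ and $M^{(i+1)}\ge M^{(i)}-1$. Call $\{i,\dots,i+M^{(i)}-1\}$ the $i$th window, and put
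$$W_j^*=\sum_{i:\ i\le j<i+M^{(i)}}w_{j-i+1,M^{(i)}}.$$
All windows containing $j$ lie within a finite distance of $j$. Let $L_j$ be the least such distance. Note that $W_1^*=0$ when $\delta=0$.

Apply Lemma 1 with $m_i=M^{(i)}\wedge(N-i+1)$. If $L<j\le N-L$ and $L_j\le L$, then $W_j=W_j^*$. Taking expectations and using stationarity,
$$(N-2L)\,E\{\delta\psi(W_1^*);L_1\le L\}\le\sum_{k=1}^NE(\delta c_{M\wedge k}).$$
Suppose $(c_m)$ is bounded above. Divide by $N$, let $N\to\infty$ using the reverse Fatou lemma, and then let $L\to\infty$. This gives
$$E\{\psi(W_1^*)\mid\delta=1\}\le\sum_m\pi_mc_m.\tag{S.7}$$

Next, for bounded $\phi$,
$$E\sum_{q\le M}w_{q,M}\phi(\xi_q,Z)=E\{\delta W_1^*\phi(\xi_1,Z)\}.\tag{S.8}$$
To see this, shift the sequence by $q-1$ places in the $q$th term, so that $\xi_q$ becomes $\xi_1$ and $M$ becomes $M^{(2-q)}$, and then sum over $q$. Taking $\phi=1$ shows that $E(W_1^*\mid\delta=1)=1$.

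By (S.8) and (S.1), the numerator in (S.2) is the square of $E\{(W_1^*-1)\varphi_\ell(\xi_1,Z)\mid\delta=1\}$. The Cauchy–Schwarz inequality gives
$$\Delta_w(P)\le E\{(W_1^*-1)^2\mid\delta=1\}.$$
Now use (S.7) in case (i) with $\psi(x)=(x-1)^2$, for which $c_m=D_m-D_{m-1}$. ∎

### S.4 Proof of Theorem 2(b)

We construct two-group models in which the last Cauchy–Schwarz step loses arbitrarily little.

**Lemma 2:** *Let $\pi$ be nonincreasing with finite mean. Let $d_{q,m}$ be numbers, finitely many of them nonzero, with $\sum_qd_{q,m}=0$ for each $m$. There are a smooth $\beta$ and a bounded $\ell$ with the following property. For every $\eta\in(0,1)$, some course model with count distribution $\pi$ satisfies (1) and (C1)–(C3) with this $\beta$, and has*
$$\Pr\{\varphi_\ell(\xi_j,Z)\ne d(j)\mid\text{the chain}\}\le\eta$$
*whenever the $j$th state is not $*$.*

**Proof.** Choose disjoint closed intervals in $(0,1)$: one interval $I_0$, and one interval $I_{q,r,m}$ for each ordered triple with $d_{q,m}d_{r,m}<0$. Fix a smooth probability density supported in each interval. On $I_{q,r,m}$ set
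$$e^{\beta}=|d_{r,m}|/|d_{q,m}|,\qquad\ell=d_{q,m}-d_{r,m}.$$
Set $\beta=0$ on $I_0$, and $\ell=0$ outside the intervals $I_{q,r,m}$. Extend $\beta$ smoothly to $[0,1]$ so that it takes both signs.

There is a smooth, strictly positive density $\kappa$ on $[0,1]$ with $\int\kappa e^\beta=1$. Indeed, such densities exist with $\int\kappa e^\beta>1$ and with $\int\kappa e^\beta<1$, and a suitable mixture gives equality.

Let $\sigma_m=\frac12\sum_q|d_{q,m}|$. This is the sum of the positive entries of row $m$, and also the absolute sum of its negative entries. Draw provisional marks as follows, using the fixed density on the interval named.

- If $Z=1$ and the state is $(q,m)$ with $d_{q,m}\ne0$, choose $r$ among the entries of opposite sign with probability $|d_{r,m}|/\sigma_m$, and use $I_{q,r,m}$.
- If $Z=0$ and the state is $(r,m)$ with $d_{r,m}\ne0$, choose $q$ among the entries of opposite sign with probability $|d_{q,m}|/\sigma_m$, and use $I_{q,r,m}$.
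- In states $(q,m)$ with $d_{q,m}=0$, use $I_0$.

Independently with probability $\eta$, replace each provisional mark by a draw from the density $\kappa e^{\beta Z}$. In state $*$, always draw from $\kappa e^{\beta Z}$.

For fixed $m$, the states $(q,m)$ are equally likely and share the gap density $g_m$. The provisional probabilities of $I_{q,r,m}$ in groups 1 and 0 are therefore in the ratio $|d_{r,m}|/|d_{q,m}|=e^\beta$. The ratio is also $e^\beta$ on $I_0$ and for the draws from $\kappa e^{\beta Z}$. So the marginal density of a pair satisfies
$$f(t,v\mid Z=1)=e^{\beta(v)}f(t,v\mid Z=0).$$
The two groups have the same gap law. Hence (1) holds, and $\bar z(t,\theta)=e^\theta/(1+e^\theta)$.

Condition (C1) holds because $*$ has positive probability. Condition (C2) holds because only finitely many smooth mark densities are used and $\sum_mmu_m\sup g_m<\infty$. Condition (C3) holds because $\eta\kappa>0$.

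On $I_{q,r,m}$ we have $\bar z=|d_{r,m}|/(|d_{q,m}|+|d_{r,m}|)$. The two entries have opposite signs, so
$$\ell\,(1-\bar z)=d_{q,m},\qquad\ell\,(0-\bar z)=d_{r,m}.$$
Thus $\varphi_\ell(\xi_j,Z)=d(j)$ unless the mark was replaced. ∎

In these models, $\varphi_\ell$ and $d$ are bounded uniformly in $\eta$. The Cauchy–Schwarz inequality gives
$$E\sum_{j\le M}|w_{j,M}|\,I\{\varphi_\ell(\xi_j,Z)\ne d(j)\}\le\Big(E\sum_{j\le M}w_{j,M}^2\Big)^{1/2}(\eta EM)^{1/2}.$$
So the two expectations in (S.2) differ from those in (S.5) by $O(\sqrt\eta)$.

Take $d_{q,m}=a_{q,m}-1$ for $m\le J$, and $d_{q,m}=0$ otherwise. Both quantities in (S.5) then equal $\sum_{m\le J}u_mD_m$. Letting $\eta\to0$ gives $\sup_P\Delta_w(P)\ge\sum_{m\le J}u_mD_m$, which is trivial if the sum is zero. Now let $J\to\infty$. ∎

### S.5 Proof of Theorem 3

**Part (a).** Define $x\in\mathbb R^m$ by $x_q=a_{q-1,m-1}-1+1/m$. The vector $(a_{q-1,m-1}-1)_{q\le m}$ has sum $-1$ and squared norm $D_{m-1}+1$, and $x$ is its centered version. So $\|x\|^2=D_{m-1}+1-1/m$. By (3),
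$$x_q=(a_{q,m}-1)-(w_{q,m}-1/m).$$
The triangle inequality gives, for every array,
$$\sqrt{D_{m-1}+1-1/m}\le\sqrt{D_m}+\sqrt{\rho_m-1/m}.\tag{S.9}$$

Write $B_*=B_*(A)$, and note that $B_*+2\sqrt{(A-1)B_*}=1$. Suppose $\rho_m\le A/m$ for $m\le J$. For each such $m$, either $D_m\ge B_*m$, or squaring (S.9) gives
$$D_{m-1}+1-\frac1m\le D_m+2\sqrt{(A-1)B_*}+\frac{A-1}m.$$
The latter says that $D_m\ge D_{m-1}+B_*-A/m$. Induction from $D_0=0$ yields
$$D_J\ge B_*J-AH_J.\tag{S.10}$$
Theorem 2(b) with $\pi$ uniform on $\{1,\dots,J\}$ gives $\sup_P\Delta_w(P)\ge D_J/J$. This proves the first inequality for arrays. Letting $J\to\infty$ proves the second.

Now allow data-dependent weights. Let $\mathcal D$ be the set of vectors $(a_{q,J}-1)_{q\le J}$ produced by arrays with $m\rho_m\le A$ for $m\le J$. This set is compact and convex, and its elements sum to zero. Let $d$ be its element of least norm. Then $\langle d',d\rangle\ge\|d\|^2$ for all $d'\in\mathcal D$. By (S.10), $\|d\|^2\ge B_*J-AH_J$, and we may assume that this bound is positive.

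Apply Lemma 2 with $\pi$ uniform on $\{1,\dots,J\}$, with $d_{q,J}=d_q$, and with all other rows zero. In the resulting model, put $\bar w_{q,m}=E(w_q\mid M=m)$ for $m\le J$. These rows sum to one, and Jensen's inequality gives $m\sum_q\bar w_{q,m}^2\le A$. They therefore produce a vector $\bar d\in\mathcal D$.

Since all courses have length $J$, the value of $M$ determines the states of the observed gaps. So (S.5) applies with $\bar w$, and
$$E\Big\{\sum_{j\le M}w_jd(j)\,\Big|\,\delta=1\Big\}=\frac{\langle\bar d,d\rangle}J\ge\frac{\|d\|^2}J=E\{d(1)^2\mid\delta=1\}.$$
The $O(\sqrt\eta)$ bound of Section S.4 still holds, because $\sum_jw_j^2\le A$. Letting $\eta\to0$ in (S.2) gives $\sup_P\Delta_w(P)\ge\|d\|^2/J$, as required.

**Part (b).** We check the conditions of Theorem 2(a). For $\alpha=0$, the score $a_{q,m}=H_m-H_{m-q}$ decreases in $m$. Also $x_q=a_{q,m}-1$ in the notation above, so
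$$D_m-D_{m-1}=1-1/m.\tag{S.11}$$
Hence $A(w^{(0)})=1$ and $B(w^{(0)})\le1$. Part (a) gives equality.

Let $\alpha>0$, write $w=w^{(\alpha)}$, and put $A_\alpha=(\alpha+1)^2/(2\alpha+1)$. From (5),
$$w_{1,m}=\frac{\alpha+1}{m+\alpha},\qquad w_{q,m}=\frac{m-1}{m+\alpha}\,w_{q-1,m-1}\quad(q\ge2).$$
By induction, the rows sum to one, and
$$\alpha a_{q,m}=\alpha+1-mw_{q,m},\qquad(m+\alpha)^2\rho_m=(\alpha+1)^2+(m-1)^2\rho_{m-1},\tag{S.12}$$
where the last term is zero for $m=1$. By (5), $mw_{q,m}$ increases in $m$ for fixed $q$, so $a_{q,m}$ decreases in $m$. The first identity in (S.12) also gives
$$\alpha^2D_m=m^2\rho_m-m.\tag{S.13}$$

We claim that $\rho_m\ge A_\alpha/(m+\alpha/2)$. If $m=1$, or if the claim holds for $m-1$, then (S.12) gives
$$\begin{aligned}\frac{(m+\alpha)^2\rho_m}{A_\alpha}&\ge2\alpha+1+\frac{(m-1)^2}{m-1+\alpha/2}=m+\frac{3\alpha}2+\frac{\alpha^2/4}{m-1+\alpha/2}\\&\ge m+\frac{3\alpha}2+\frac{\alpha^2/4}{m+\alpha/2}=\frac{(m+\alpha)^2}{m+\alpha/2}.\end{aligned}$$
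This proves the claim. Using (S.12) again,
$$m^2\rho_m-(m-1)^2\rho_{m-1}=(\alpha+1)^2-2\alpha(m+\alpha/2)\rho_m\le A_\alpha.$$
Summing over $m$ gives $A(w)\le A_\alpha$. By (S.13),
$$D_m-D_{m-1}\le\frac{A_\alpha-1}{\alpha^2}=\frac1{2\alpha+1}.$$
Theorem 2(a) and part (a) now give
$$B_*(A_\alpha)=\frac1{2\alpha+1}\ge B(w)\ge B_*(A(w))\ge B_*(A_\alpha).$$
Equality holds throughout. Since $B_*$ is strictly decreasing, $A(w)=A_\alpha$. Finally, $A_\alpha$ takes every value in $[1,\infty)$ as $\alpha$ ranges over $[0,\infty)$. ∎

### S.6 Proof of Corollary 1

The first statement follows from Theorem 2 and (S.11).

For the second, (S.8) shows that the difference equals $E\{(W_1^*-1)I(\xi_1\in F)\mid\delta=1\}$. Since $E(W_1^*\mid\delta=1)=1$, its absolute value is at most $E\{(W_1^*-1)_+\mid\delta=1\}$. By (S.7) in case (ii) of Lemma 1, this is at most $E(X-1)_+=1/e$.

For sharpness, give both groups the tapering marks used in Theorem 1, and take $F=\{v\le1/e\}$. The weighted mark density given $\delta=1$ tends to $-\log v$ as $J\to\infty$. By Fatou's lemma, the lower limit of the difference is at least $\int_0^{1/e}(-\log v-1)\,dv=1/e$. ∎

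### S.7 Proof of Proposition 2

Fix an integer $L\ge3$, and integers $0=m_0<m_1<\dots<m_L$ with $m_k\ge4A(w)m_{k-1}$. Split $[0,1]$ into equal cells numbered $0,\dots,L-1$. A *short* gap has the density $g_{m_L}$ of Section S.2, and a *long* gap is $\tau$ plus a standard exponential variable.

Independently of $Z$, draw $k$ uniformly from $\{1,\dots,L\}$ and toss a fair coin. On heads, the first $m_k$ gaps are short and the rest are long. On tails, the first $m_k$ are long and the rest are short. When $Z=0$, all marks are uniform on $[0,1]$. When $Z=1$ and $m_{l-1}<j\le m_l$, the mark $V_j$ is uniform on cell $k-l$ modulo $L$. For $j>m_L$, use $l=L$. Given $Z$, $k$ and the coin, all gaps and marks are independent.

For each $j$, the gap $T_j$ is short with probability $1/2$ whatever the value of $k$. Hence $V_j$ is uniform and independent of $T_j$ in both groups. All pairs have the same law, and (1) and (C1)–(C3) hold with $\beta\equiv0$.

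The event $\delta=1$ is the event of heads, and on it $M=m_k$. When $Z=1$, the total weight placed on cell 0 is
$$1-\sum_{q\le m_{k-1}}w_{q,m_k}\ge1-\sqrt{A(w)m_{k-1}/m_k}\ge\frac12.$$
When $Z=0$, the expected weight on cell 0 is $1/L$. In (S.2), take $\ell$ equal to 2 on cell 0 and zero elsewhere, so that $\varphi_\ell=2Z-1$ on that cell. Then
$$\Delta_w(P)\ge L\Big(\frac14-\frac1{2L}\Big)^2,$$
which tends to infinity with $L$. ∎
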